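# The Sum Theorem via an Exact Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the sum of two maximally monotone operators $A,B$ on a reflexive Banach space is maximally monotone whenever the cone generated by $\operatorname{dom}A-\operatorname{dom}B$ is a closed subspace. The two operators are evaluated at separate points $x$ and $y$, coupled by the penalty $n\|y-x\|$. One separation argument solves the penalized problem, and the uniform boundedness principle forces $x=y$ for large $n$. Neither the Attouch–Brezis theorem nor a passage to the limit is needed. We also shorten and sharpen a counterexample concerning autoconjugate representers.

## 1 Introduction

Aragón Artacho, Borwein, Martín-Márquez and Yao [1] present the sum theorem in reflexive spaces [1, Theorem 4.6] as a principal application of convex analysis. Their proof, like the other short proofs of this statement known to us, rests on a refined duality theorem of Attouch–Brezis type. We show that the Hahn–Banach theorem and the uniform boundedness principle for linear functionals suffice, and that the resulting argument takes about a page.

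### 1.1 Preliminaries

All spaces are real. For a Banach space $X$, the dual is $X^*$, the pairing is $\langle\cdot,\cdot\rangle$, and the closed unit ball is $B_X$. We regard $X$ as a subspace of $X^{**}$. The *indicator function* $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. The *conjugate* of $f\colon X\to\left]-\infty,+\infty\right]$ is $f^*(x^*):=\sup_x\{\langle x,x^*\rangle-f(x)\}$, and $\operatorname{dom}f$ is the set where $f$ is finite.

The graph, domain and range of an operator $M\colon X\rightrightarrows X^*$ are written $\operatorname{gra}M$, $\operatorname{dom}M$ and $\operatorname{ran}M$. A pair $(x,x^*)$ is *monotonically related* to $\operatorname{gra}M$ if
$$\langle x-m,x^*-m^*\rangle\ge0,\qquad\forall (m,m^*)\in\operatorname{gra}M.$$
The operator is *monotone* if every point of its graph has this property, and *maximally monotone* if, in addition, no other point does. In the latter case the graph is nonempty.

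### 1.2 Structure of this paper

Section 2 lists the three textbook facts that we use. The sum theorem is proved in Section 3.1, where we also compare the argument with earlier ones. Section 3.2, which is independent of that proof, treats autoconjugate representers. Section 4 comments on the hypotheses.

## 2 Conjugates, separation & uniform boundedness

**Fact 2.1 (Fenchel–Moreau).** (See [17, Theorem 2.3.3].) *If $g\colon X\to\mathbb R$ is convex and continuous, then*
$$g(x)=\sup_{x^*\in X^*}\{\langle x,x^*\rangle-g^*(x^*)\},\qquad\forall x\in X.$$

In particular, $g(x)+g^*(x^*)\ge\langle x,x^*\rangle$. We shall need the elementary conjugates
$$\big(\tfrac12\|\cdot\|^2\big)^*=\tfrac12\|\cdot\|^2\qquad\text{and}\qquad (n\|\cdot\|)^*=\iota_{nB_{X^*}}.$$

The next fact is the Hahn–Banach separation theorem, phrased for functions.

**Fact 2.2 (Sandwich theorem).** *Let $f,h\colon X\to\left]-\infty,+\infty\right]$ be convex with $f\ge-h$. Suppose that $h$ is finite and continuous at some $x_0\in\operatorname{dom}f$. Then $f\ge\ell\ge-h$ for some continuous affine function $\ell$.*

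*Proof.* The interior of the convex set $\{(x,t)\mid t\le-h(x)\}$ contains $(x_0,-h(x_0)-1)$ and misses the epigraph of $f$. Hence a closed hyperplane separates the two sets. The vertical line through $x_0$ meets both that interior and the epigraph, so the hyperplane is not vertical. It is the graph of the required $\ell$. ∎

**Fact 2.3 (Uniform boundedness).** (See [11, Chapter 2].) *A pointwise bounded sequence of continuous linear functionals on a Banach space is bounded in norm.*

## 3 Maximally monotone operators

For $M\colon X\rightrightarrows X^*$ with nonempty graph, set
$$\delta_M(x,x^*):=\inf_{(m,m^*)\in\operatorname{gra}M}\langle x-m,x^*-m^*\rangle .$$
By definition, $M$ is maximally monotone if and only if
$$\delta_M\le0,\quad\text{with equality exactly on }\operatorname{gra}M. \tag{1}$$
This has two immediate consequences.

First, if $A$ and $B$ are maximally monotone, then so is $A\times B\colon(x,y)\mapsto Ax\times By$, since its $\delta$-function is $\delta_A(x,x^*)+\delta_B(y,y^*)$.

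Second, consider the *Fitzpatrick function* [6]
$$F_M(x,x^*):=\langle x,x^*\rangle-\delta_M(x,x^*)=\sup_{(m,m^*)\in\operatorname{gra}M}\{\langle x,m^*\rangle+\langle m,x^*\rangle-\langle m,m^*\rangle\}.$$
It is convex, being a supremum of affine functions. If $M$ is maximally monotone, then $F_M\ge\langle\cdot,\cdot\rangle$, with equality on $\operatorname{gra}M$.

### 3.1 Surjectivity and the sum theorem

We start with a form of the Minty–Rockafellar surjectivity theorem. Results of this kind are known; see [8] and [13, Theorem 4.3]. The proof follows the method of Simons and Zălinescu [14], in the sandwich form used by Borwein [4].

**Lemma 3.1.** *Let $E$ be a reflexive Banach space, let $M\colon E\rightrightarrows E^*$ be maximally monotone, and let $g\colon E\to\mathbb R$ be convex and continuous. Assume that $g^*$ is finite and continuous at some point of $-\operatorname{ran}M$. Then there exists $(w,w^*)\in\operatorname{gra}M$ such that*
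$$g(w)+g^*(-w^*)+\langle w,w^*\rangle=0 .$$

*Proof.* On $E\times E^*$ we have $F_M(v,v^*)\ge\langle v,v^*\rangle\ge-g(v)-g^*(-v^*)$. The last function is finite and continuous at a point of $\operatorname{gra}M\subseteq\operatorname{dom}F_M$. By Fact 2.2 and reflexivity, there are $(w,w^*)\in E\times E^*$ and $r\in\mathbb R$ with
$$F_M(v,v^*)\ \ge\ \langle v,w^*\rangle+\langle w,v^*\rangle+r\ \ge\ -g(v)-g^*(-v^*),\qquad\forall (v,v^*)\in E\times E^*.$$
Taking suprema over $v$ and $v^*$ in the second inequality gives $r\ge g^*(-w^*)+g(w)$, by Fact 2.1. The first inequality then yields
$$\langle v-w,v^*-w^*\rangle\ \ge\ g(w)+g^*(-w^*)+\langle w,w^*\rangle\ \ge\ 0,\qquad\forall(v,v^*)\in\operatorname{gra}M .$$
Thus $(w,w^*)\in\operatorname{gra}M$ by maximality. Now take $(v,v^*)=(w,w^*)$. ∎

In a Hilbert space, with $g=\frac12\|\cdot\|^2$, the conclusion reads $w+w^*=0$. Applied to translates of $M$, this is Minty's theorem that $M+\operatorname{Id}$ is onto.

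Rockafellar [10] proved the sum theorem under the condition $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\varnothing$. The more general statement below goes back to Attouch, Riahi and Théra [2]. The idea of our proof is that, as long as the penalty $n\|y-x\|$ is nonzero at the solution, its multiplier has norm $n$ on the subspace $Y$ defined below. Monotonicity, however, keeps the multipliers bounded on $Y$.

**Theorem 3.2 (Sum theorem).** *Let $X$ be a reflexive Banach space, and let $A,B\colon X\rightrightarrows X^*$ be maximally monotone. If*
$$Y:=\bigcup_{\lambda>0}\lambda\,[\operatorname{dom}A-\operatorname{dom}B]$$
*is a closed subspace of $X$, then $A+B$ is maximally monotone.*

*Proof.* The sum is monotone. Let $(z,z^*)$ be monotonically related to its graph. Replacing $A$ by $A(\cdot+z)-z^*$ and $B$ by $B(\cdot+z)$ leaves $Y$ unchanged, so we may assume that $(z,z^*)=(0,0)$. We must show that $(0,0)\in\operatorname{gra}(A+B)$.

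*Step 1: the penalized problem.* Define $g_n(x,y):=\frac12\|x\|^2+n\|y-x\|$ on $X\times X$. From the identity
$$\langle x,x^*\rangle+\langle y,y^*\rangle=\langle x,x^*+y^*\rangle+\langle y-x,y^*\rangle \tag{2}$$
we read off
$$g_n^*(x^*,y^*)=\tfrac12\|x^*+y^*\|^2+\iota_{nB_{X^*}}(y^*).$$
Fix $b_0^*\in\operatorname{ran}B$, and consider only integers $n>\|b_0^*\|$. Then Lemma 3.1 applies to $A\times B$ and $g_n$. It provides $(x_n,x_n^*)\in\operatorname{gra}A$ and $(y_n,y_n^*)\in\operatorname{gra}B$ such that $\|y_n^*\|\le n$ and
$$\Big[\tfrac12\|x_n\|^2+\tfrac12\|s_n^*\|^2+\langle x_n,s_n^*\rangle\Big]+\Big[n\|d_n\|+\langle d_n,y_n^*\rangle\Big]=0,$$
where $s_n^*:=x_n^*+y_n^*$ and $d_n:=y_n-x_n$. Both brackets are nonnegative, so
$$\langle x_n,s_n^*\rangle=-\tfrac12\|x_n\|^2-\tfrac12\|s_n^*\|^2\qquad\text{and}\qquad\langle d_n,y_n^*\rangle=-n\|d_n\|. \tag{3}$$

*Step 2: the multipliers $y_n^*$ are bounded on $Y$.* Fix $(a,a^*)\in\operatorname{gra}A$ and $(b,b^*)\in\operatorname{gra}B$, and put $s^*:=a^*+b^*$. Adding the inequalities $\langle x_n-a,x_n^*-a^*\rangle\ge0$ and $\langle y_n-b,y_n^*-b^*\rangle\ge0$, and using (2), we obtain
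$$\langle b-a,y_n^*-b^*\rangle\ \le\ \langle x_n-a,s_n^*-s^*\rangle+\langle d_n,y_n^*-b^*\rangle. \tag{4}$$
By (3), the last term is nonpositive once $n\ge\|b^*\|$, and
$$\begin{aligned}\langle x_n-a,s_n^*-s^*\rangle&=\big[-\langle x_n,s^*\rangle-\tfrac12\|x_n\|^2\big]+\big[-\langle a,s_n^*\rangle-\tfrac12\|s_n^*\|^2\big]+\langle a,s^*\rangle\\&\le\tfrac12\|s^*\|^2+\tfrac12\|a\|^2+\langle a,s^*\rangle .\end{aligned}$$
Hence $\sup_n\langle u,y_n^*\rangle<+\infty$ for every $u\in\operatorname{dom}B-\operatorname{dom}A$, and so for every $u\in-Y=Y$. Applying this to $\pm u$ shows that $(y_n^*)$ is pointwise bounded on the Banach space $Y$. By Fact 2.3, there is $K\ge0$ such that
$$|\langle u,y_n^*\rangle|\le K\|u\|\qquad\text{for all }u\in Y\text{ and all }n.$$

*Step 3: the penalty is exact.* Since $d_n\in\operatorname{dom}B-\operatorname{dom}A\subseteq Y$, (3) gives $n\|d_n\|\le K\|d_n\|$. Fix $n>K$. Then $x_n=y_n$, and so $(x_n,s_n^*)\in\operatorname{gra}(A+B)$. As $(0,0)$ is monotonically related to this graph,
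$$0\le\langle x_n,s_n^*\rangle=-\tfrac12\|x_n\|^2-\tfrac12\|s_n^*\|^2 .$$
Therefore $(0,0)=(x_n,s_n^*)\in\operatorname{gra}(A+B)$. ∎

**Remark 3.3 (Earlier proofs).** The short proofs of Theorem 3.2 known to us follow two routes.

1. *Convex duality* [14, 12, 13, 1]. Besides an argument of the kind in Lemma 3.1, these proofs need the Attouch–Brezis theorem and its bivariate version for partial inf-convolutions [14, Theorem 4.2]. They must also transfer the hypothesis from $\operatorname{dom}A-\operatorname{dom}B$ to the projected domains of $F_A$ and $F_B$. Here the estimate (4) and Fact 2.3 replace all three ingredients.
2. *Yosida approximation* [5, 2]. This route renorms the space, solves regularized inclusions, bounds the multipliers and passes to the limit. The use of uniform boundedness in Step 2 comes from this line of work. Yosida approximation corresponds to a quadratic penalty, which is in general not exact. Leaving the norm unsquared removes the limit, and we need no renorming.

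The concise proof of Borwein [4], from which we take the use of $A\times B$, assumes a core condition and uses a correspondingly stronger sandwich theorem. The more recent proof of Voisei [15] assumes Rockafellar's interiority condition and quotes a theorem on the representability of $A+B$.

Exact penalties are classical in optimization [18], and Fitzpatrick and Phelps [7] studied approximations of monotone operators modelled on inf-convolution with $n\|\cdot\|$. What we have not found in the literature is the use of exactness to prove the sum theorem. ◇

**Remark 3.4 (Two known extensions).** The same proof covers the following statements.

(a) It suffices that some closed subspace $Y$ satisfy
$$\operatorname{dom}A-\operatorname{dom}B\subseteq Y\subseteq\bigcup_{\lambda>0}\lambda\,[P_X\operatorname{dom}F_A-P_X\operatorname{dom}F_B],$$
where $P_X(x,x^*):=x$; see [14, Theorem 5.5]. Indeed, in Step 2 we may take $(a,a^*)\in\operatorname{dom}F_A$ and $(b,b^*)\in\operatorname{dom}F_B$. This only adds the finite constant $-\delta_A(a,a^*)-\delta_B(b,b^*)$ to the right side of (4).

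(b) Let $L$ be a bounded linear map from $X$ to a reflexive space $W$, and let $B\colon W\rightrightarrows W^*$ be maximally monotone. If $\bigcup_{\lambda>0}\lambda[L(\operatorname{dom}A)-\operatorname{dom}B]$ is a closed subspace, then $A+L^*BL$ is maximally monotone; compare [9]. To see this, translate $B$ by $Lz$, and replace $y-x$ by $y-Lx$ and $x^*+y^*$ by $x^*+L^*y^*$ throughout. ◇

### 3.2 Autoconjugate representers

In this subsection $X$ need not be reflexive. For a function $F$ on $X\times X^*$, write
$$F^{*\intercal}(x,x^*):=\sup_{(y,y^*)\in X\times X^*}\{\langle x,y^*\rangle+\langle y,x^*\rangle-F(y,y^*)\},$$
and call $F$ *autoconjugate* if $F=F^{*\intercal}$ on $X\times X^*$. For a maximally monotone $T$ on a reflexive space, Bauschke and Wang [3] proved that
$$\mathcal B_T(x,x^*):=\inf_{(y,y^*)}\Big\{\tfrac12F_T(x+y,x^*+y^*)+\tfrac12F_T^{*\intercal}(x-y,x^*-y^*)+\tfrac12\|y\|^2+\tfrac12\|y^*\|^2\Big\}$$
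is autoconjugate. By [1, Theorem 4.11], this fails for the operators $T$ below when $\|e\|<1/\sqrt2$. A reduction to one real variable recovers that result, with exact values and the best constant.

**Theorem 3.5.** *Let $A\colon X^*\to X$ be linear and continuous, and let $e\in X^{**}\setminus X$ satisfy $\langle Ax^*,x^*\rangle=e(x^*)^2$ for all $x^*\in X^*$. Set*
$$C:=\{(-Ax^*,x^*)\mid x^*\in X^*\},\qquad \operatorname{gra}T:=\{(x,x^*)\in C\mid e(x^*)=0\},$$
$$\kappa:=\inf_{e(y^*)=1}\big\{\tfrac12\|Ay^*\|^2+\tfrac12\|y^*\|^2\big\}.$$
*Then $T$ is maximally monotone, $\kappa\ge1$, and*
$$\mathcal B_T(x,x^*)=\iota_C(x,x^*)+\kappa\,e(x^*)^2,\qquad \mathcal B_T^{*\intercal}(x,x^*)=\iota_C(x,x^*)+\kappa^{-1}e(x^*)^2 .$$
*If $\|e\|<1$, then $\kappa>1$. In that case $\mathcal B_T>\mathcal B_T^{*\intercal}$ on $C\setminus\operatorname{gra}T$, so $\mathcal B_T$ is not autoconjugate.*

*Proof.* If $e(y^*)=1$, then $\|y^*\|\ge1/\|e\|$ and $\|Ay^*\|\ge1/\|y^*\|$. The function $\rho\mapsto\frac12(\rho^2+\rho^{-2})$ is at least $1$ and is strictly increasing for $\rho\ge1$. This gives both assertions about $\kappa$.

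Polarizing the hypothesis, we get
$$\langle x,y^*\rangle+\langle -Ay^*,x^*\rangle=\langle x+Ax^*,y^*\rangle-2e(x^*)e(y^*).$$
If $(x,x^*)\in C$, the first term on the right vanishes. Otherwise $x+Ax^*$ is a nonzero element of $X$, hence not a multiple of $e$, and the right side is unbounded above for $y^*\in\ker e$. Thus, for every $\varphi\colon\mathbb R\to\left]-\infty,+\infty\right]$ with $\varphi(0)=0$,
$$F(x,x^*)\equiv\iota_C(x,x^*)+\varphi(e(x^*))\quad\Longrightarrow\quad F^{*\intercal}(x,x^*)\equiv\iota_C(x,x^*)+\varphi^*(-2e(x^*)). \tag{5}$$

The pairing vanishes on $\operatorname{gra}T$, so $F_T=\iota_{\operatorname{gra}T}^{*\intercal}$. Applying (5) with $\varphi=\iota_{\{0\}}$ and then with $\varphi=0$ gives $F_T=\iota_C$ and $F_T^{*\intercal}=\iota_{\operatorname{gra}T}$. In particular $\delta_T(x,x^*)=-e(x^*)^2-\iota_C(x,x^*)$, so $T$ is maximally monotone by (1).

Since $C$ is a subspace, the expression minimized in the definition of $\mathcal B_T(x,x^*)$ is finite exactly when $(x,x^*),(y,y^*)\in C$ and $e(y^*)=e(x^*)$. The formula for $\mathcal B_T$ follows by homogeneity. The formula for $\mathcal B_T^{*\intercal}$ is (5) with $\varphi(t)=\kappa t^2$. ∎

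**Example 3.6 ($c_0$).** As in [1, Example 4.10], take $X=c_0$, $e=(1,1,\dots)$ and $(Ax^*)_n=x_n^*+2\sum_{i>n}x_i^*$. The choice $y^*=(1,0,0,\dots)$ shows that $\kappa=1$, so $\mathcal B_T$ is autoconjugate. Hence the condition $\|e\|<1$ cannot be relaxed to $\|e\|\le1$. ◇

## 4 Concluding comments

The two hypotheses of Theorem 3.2 play separate roles in the proof. Closedness of $Y$ is used only to apply Fact 2.3. Reflexivity is used only in Lemma 3.1, to place $w$ in $E$ rather than $E^{**}$. Whether reflexivity can be dropped was recorded as open in [1]. A recent preprint of Yang [16] gives counterexamples on $c_0$ and $\ell^1$, even under Rockafellar's interiority condition.

## References

[1] F. J. Aragón Artacho, J. M. Borwein, V. Martín-Márquez and L. Yao, "Applications of convex analysis within mathematics", arXiv:1302.1978, 2013.

[2] H. Attouch, H. Riahi and M. Théra, "Somme ponctuelle d'opérateurs maximaux monotones", *Serdica Math. J.* 22 (1996).

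[3] H. H. Bauschke and X. Wang, "The kernel average for two convex functions and its applications to the extension and representation of monotone operators", *Trans. Amer. Math. Soc.* 361 (2009).

[4] J. M. Borwein, "Maximality of sums of two maximal monotone operators", *Proc. Amer. Math. Soc.* 134 (2006), 2951–2955; and "Maximal monotonicity via convex analysis", *J. Convex Anal.* 13 (2006), 561–586.

[5] H. Brezis, M. G. Crandall and A. Pazy, "Perturbations of nonlinear maximal monotone sets in Banach space", *Comm. Pure Appl. Math.* 23 (1970), 123–144.

[6] S. Fitzpatrick, "Representing monotone operators by convex functions", *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988), 59–65.

[7] S. Fitzpatrick and R. R. Phelps, "Bounded approximants to monotone operators on Banach spaces", *Ann. Inst. H. Poincaré Anal. Non Linéaire* 9 (1992), 573–595.

[8] J. E. Martínez-Legaz, "Some generalizations of Rockafellar's surjectivity theorem", *Pac. J. Optim.* 4 (2008).

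[9] J.-P. Penot, "A representation of maximal monotone operators by closed convex functions and its impact on calculus rules", *C. R. Math. Acad. Sci. Paris* 338 (2004), 853–858.

[10] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators", *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[11] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[12] S. Simons, *From Hahn–Banach to Monotonicity*, 2nd ed., Lecture Notes in Math. 1693, Springer, 2008.

[13] S. Simons, "SSDB spaces and maximal monotonicity", arXiv:1001.0064, 2010.

[14] S. Simons and C. Zălinescu, "Fenchel duality, Fitzpatrick functions and maximal monotonicity", *J. Nonlinear Convex Anal.* 6 (2005), 1–22.

[15] M. D. Voisei, "The sum theorem for maximal monotone operators in reflexive Banach spaces revisited", arXiv:1912.06247, 2019.

[16] W. Yang, "Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification", arXiv:2609.10487, 2026.

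[17] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[18] W. I. Zangwill, "Non-linear programming via penalty functions", *Management Sci.* 13 (1967), 344–358.
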